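\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathpazo,natbib,enumitem}

\newcommand{\G}{\Gamma}
\newcommand{\cV}{{\cal V}}
\newcommand{\cK}{{\cal K}}
\newcommand{\cH}{{\cal H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{corollary}{\bf Corollary}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}

\title{\bf The Size of Network-Induced Interaction in Superadditive Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a connected communication graph on $n$ players can alter the Shapley value of a superadditive game. Up to universal constant factors, the largest share of the surplus that the Myerson value reallocates equals the largest probability, over the players, that a player and its predecessors in a random order form a disconnected coalition. Higher orders behave differently: the worst-case total of network-induced interaction over all pairs is small only for almost complete graphs, and over all coalitions of any larger size only for complete graphs. As an application, when $\varepsilon$ and $1/(\varepsilon n)$ are below universal constants, every connected graph has a spanning subgraph with $O(n\log(\varepsilon n)/\varepsilon)$ links that changes the Myerson value of every superadditive game by at most $\varepsilon$ times its surplus. For some graphs, this order of links is necessary.
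\end{abstract}

\section{Introduction}

The gains from cooperation depend both on what groups of agents can produce and on who is able to communicate with whom. In cooperative game theory, the first aspect is described by a characteristic function and evaluated through the value of \citet{Sh53} or, for groups, through the interaction index of \citet{GrRo99}. \citet{My77} incorporated the second by means of a graph, and defined his allocation rule as the Shapley value of the game in which only connected coalitions create worth.

The difference between the two evaluations has become a tool in its own right. For symmetric games, \citet{Go03} used it as a measure of centrality in social networks. In explainable artificial intelligence, \citet{Bui24} work with the restricted game so that a model is never evaluated on disconnected inputs. More recently, \citet{GMT26} introduced and characterised the Myerson interaction index, and called its difference from the Shapley interaction index \emph{network-induced interaction}. They illustrate this quantity on a graph with five players, and propose using it to measure how networks reallocate gains and to analyse the removal of links.

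A basic question is then how large this effect can be on a given graph. Earlier work describes the dividends of restricted games \citep{Ow86}, the graphs that preserve convexity \citep{NoBo91}, and the computation of the Myerson value of a given game \citep{Sk19,Ta20}. A worst-case price of connectivity has been studied in fair division \citep{Bei22}. We are not aware of a corresponding result for the Myerson value.

The aim of this paper is to answer that question for superadditive games. For a connected graph $\G$, let $D_1(\G)$ be the largest $\ell_1$ distance between the Myerson and Shapley values, relative to the surplus of the game. Let $\rho(\G)$ be the largest probability, over the players, that a player and its predecessors in a random order are disconnected. Theorem~\ref{th:main} states that
\[
c\,\rho(\G)\le D_1(\G)\le C\,\rho(\G),
\]
with positive constants that depend neither on the graph nor on the number of players. The main difficulty is the lower bound. A random coalition may be disconnected only because a tiny, unpredictable part of it is cut off, and then games with non-negative dividends can be almost unaffected. We construct voting games that detect this defect and turn it into a transfer between two fixed groups of players.

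Theorem~\ref{th:higher} deals with higher orders. The network-induced interaction of each coalition of fixed size is $O(\rho(\G)+1/n)$ times the surplus, but the worst-case total over all pairs is small only if every player is linked to almost all others. Theorem~\ref{th:sparse} concerns the removal of links. For small $\varepsilon$ and large $\varepsilon n$, the number of links that must be kept to preserve the Myerson values of all superadditive games, within $\varepsilon$ times the surplus, is of order $n\log(\varepsilon n)/\varepsilon$ in the worst case.

Some of the tools come from other areas. Exposing a random set in independent rounds is the sprinkling method of percolation theory \citep{AKS82}. The connectivity of random induced subgraphs was studied by \citet{CGK14,CH17}, and we use the theorem of the second paper in Corollary~\ref{cor:kappa}. The subgraph in Theorem~\ref{th:sparse} is built with the sampling rule that \citet{BDR21} devised for fault-tolerant spanners.

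The paper is organised as follows. Section~\ref{sec:prelim} fixes notation and recalls the probabilistic form of the indices. Section~\ref{sec:dist} defines the distortion of a network and establishes Theorems~\ref{th:main} and~\ref{th:higher}. Section~\ref{sec:links} treats the removal of links, and Section~\ref{sec:concl} contains some final remarks.

\section{Preliminaries}\label{sec:prelim}

This section collects what we need about games, interaction indices and graphs. The letters $c$ and $C$ denote positive universal constants, and $C_s$ a constant that depends only on $s$; their values may change from line to line. Logarithms are natural.

\subsection{Coalitional games}

A \emph{game} on $N=\{1,\dots,n\}$, $n\ge2$, is a map $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. We write $i$ for $\{i\}$ and $s$ for $|S|$. The game is \emph{superadditive} if $v(S\cup T)\ge v(S)+v(T)$ for disjoint $S$ and $T$, and its \emph{surplus} is $v(N)-\sum_i v(i)$. The \emph{unanimity game} $u_T$ equals $1$ on the supersets of $T\ne\emptyset$ and $0$ elsewhere. The \emph{dividends} of a game are its coefficients in the basis of unanimity games.

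Let $\cV$ be the class of non-negative superadditive games with $v(N)\le1$. These games are monotone. Since $N$ contains $\lfloor n/k\rfloor\ge n/(2k)$ disjoint coalitions of size $k$, the average worth of such a coalition is at most $2k/n$. Hence, if the law of a random coalition $Y$ is invariant under permutations of $N$,
\begin{equation}\label{eq:avg}
\E\bigl[v(Y)\,\big|\,|Y|\bigr]\le \frac{2|Y|}{n},\quad\forall\,v\in\cV .
\end{equation}

\subsection{Shapley interaction index and random arrivals}

For $S\ne\emptyset$, the \emph{Shapley interaction index} is
\begin{equation}\label{eq:SI}
SI^v(S)=\sum_{T\subseteq N\setminus S}\frac{|T|!\,(n-s-|T|)!}{(n-s+1)!}\sum_{R\subseteq S}(-1)^{s-|R|}v(T\cup R).
\end{equation}
In particular, $SI^v(i)$ is the Shapley value $\phi_i(v)$, the expected marginal contribution of $i$ in a uniformly random order. In a monotone game with values in $\{0,1\}$ and $v(N)=1$, it is the probability that $i$ is the \emph{pivot}, that is, the player who raises the worth from $0$ to $1$.

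Give the players independent arrival times, exponentially distributed with mean $1$, and let $X_t$ be the set of those who have arrived by time $t$. Each player belongs to $X_t$ independently with probability $1-e^{-t}$, and the union of independent copies of $X_t$ and $X_u$ is distributed as $X_{t+u}$. Writing the weights in \eqref{eq:SI} as beta integrals, as in \citet{Ow72}, gives
\begin{equation}\label{eq:int}
SI^v(S)=\sum_{R\subseteq S}(-1)^{s-|R|}\int_0^\infty e^{-t}\,\E\,v\bigl((X_t\setminus S)\cup R\bigr)\,dt .
\end{equation}

We will use two standard inequalities for functions of independent Bernoulli variables. By the inequality of \citet{Ha60}, $\E[fg]\le\E f\,\E g$ if $f$ is non-increasing and $g$ is non-decreasing. By the Efron--Stein inequality \citep{St86}, if adding one player changes $f$ by at most $M$, then the variance of $f(X_t)$ is at most $tnM^2$.

\subsection{Graphs}

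Let $\G$ be an undirected graph on $N$, and let $\cK_\G(S)$ be the set of components of the subgraph induced by $S$. A coalition is \emph{disconnected} if it has at least two components. The \emph{restricted game} is $v^\G(S)=\sum_{K\in\cK_\G(S)}v(K)$. The \emph{Myerson value}, the \emph{Myerson interaction index} and the \emph{network-induced interaction} are
\[
\mu^v(\G)=\phi(v^\G),\qquad MI^{v,\G}=SI^{v^\G},\qquad NI^{v,\G}=MI^{v,\G}-SI^v .
\]
If $v\in\cV$ and $H$ is a spanning subgraph of $\G$, then $v^H,v^\G\in\cV$ and $v^H\le v^\G\le v$. Additive games are unchanged by restriction. Thus, by subtracting an additive game and rescaling, our upper bounds for $\cV$ apply to every superadditive game once they are multiplied by its surplus.

Let $d(\G)$ be the largest number of other players to whom a player is not linked. For $r\in N$ and $X\subseteq N$, let $K_r(X)$ be the component of $X\cup r$ that contains $r$, and let $U_r(X)$ be the set of players who are neither in $K_r(X)$ nor adjacent to it. The following properties are immediate.
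\begin{enumerate}[label=(U\arabic*)]
\item $a\in U_r(X)$ if and only if $a$ and $r$ lie in different components of $X\cup\{r,a\}$. In particular, $U_r(X)$ shrinks as $X$ grows.
\item $X$ is the disjoint union of $X\cap K_r(X)$ and $X\cap U_r(X)$. Thus $X\cup r$ is disconnected if and only if $X$ meets $U_r(X)$.
\item $K_r(X)$ does not change when $r$, or members of $U_r(X)$, are added to $X$ or removed from it. Thus, given $K_r(X_t)$, the members of $U_r(X_t)$ belong to $X_t$ independently with probability $1-e^{-t}$.
\end{enumerate}
From (U2) and (U3) it follows that
\begin{equation}\label{eq:disc}
\Pp(X_t\cup r\text{ is disconnected})=\E\bigl[1-e^{-t|U_r(X_t)|}\bigr].
\end{equation}

\section{Network distortion}\label{sec:dist}

Throughout this section, $\G$ is a connected graph on $N$.

\begin{definition}[Network distortion]
For $1\le k\le n$, the \emph{distortion of order $k$} of $\G$ is
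\[
D_k(\G)=\max_{v\in\cV}\sum_{|S|=k}\bigl|NI^{v,\G}(S)\bigr| .
\]
\end{definition}

Since both values are efficient, $D_1(\G)/2$ is the largest share of the surplus that a group of players can gain from the network. We will compare it with a quantity in which no game appears.

\begin{definition}[Disconnection probability]
Let $\rho_r(\G)$ be the probability that $r$ and its predecessors in a uniformly random order form a disconnected coalition, so that
\begin{equation}\label{eq:rho}
\rho_r(\G)=\int_0^\infty e^{-t}\,\Pp(X_t\cup r\text{ is disconnected})\,dt .
\end{equation}
The \emph{disconnection probability} of $\G$ is $\rho(\G)=\max_r\rho_r(\G)$.
\end{definition}

Equivalently, $\rho_r(\G)$ is the average, over $k=1,\dots,n$, of the proportion of disconnected coalitions among those of size $k$ that contain $r$.

\begin{example}
The graph of \citet{GMT26} has links $\{1,2\}$, $\{1,3\}$, $\{2,4\}$, $\{3,4\}$ and $\{3,5\}$. Here $(\rho_1,\dots,\rho_5)=(\frac{13}{60},\frac14,\frac1{12},\frac{13}{60},\frac13)$, so $\rho=\frac13$ is attained by the pendant player.
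\end{example}

The next example shows that unanimity games do not suffice to bound the distortion from below by a multiple of $\rho$.

\begin{example}\label{ex:out}
Let $b\ge2$. Take a clique of $b4^b$ players and $4^b$ outsiders, each linked to its own $b$ members of the clique. Fix $r$ in the clique. If $1-e^{-t}\in[\frac14,\frac12]$, each of the $4^b-1$ outsiders not adjacent to $r$ is an isolated member of $X_t\cup r$ with probability at least $2^{-b-2}$, independently of the others. Hence $\rho\ge\frac18$.

On the other hand, let $|T|=k\ge2$. The games $u_T$ and $u_T^\G$ have the same pivot unless some outsider in $T$ has all its neighbours arriving after the whole of $T$. This has probability at most $k/\binom{k+b}{b}\le4/b^2$. Therefore $\sum_i|NI^{v,\G}(i)|\le 8/b^2$ for every $v\in\cV$ with non-negative dividends.
\end{example}

\subsection{First-order distortion}

We relate both $D_1$ and $\rho$ to a time at which few players remain out of reach. Fix $L=2304$.

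\begin{definition}[Connection scale]
A number $q\ge4L/n$ is a \emph{connection scale} for $\G$ if
\[
\Pp\bigl(q\,|U_r(X_q)|\le L\bigr)\ge\tfrac18,\quad\forall\,r\in N .
\]
\end{definition}

The first two propositions show that a connection scale bounds both quantities from above.

\begin{proposition}\label{prop:compare}
Let $H$ be a connected spanning subgraph of a graph $H'$ on $N$. Let $\sigma_r$ be the supremum of the times $t$ with $\cK_H(X_t\cup r)\ne\cK_{H'}(X_t\cup r)$, and $\sigma_r=0$ if there are none. Then, for every $v\in\cV$,
\[
\|\mu^v(H')-\mu^v(H)\|_1\le\frac2n\sum_{r\in N}\E\bigl[v(X_{\sigma_r}\cup r)\,\one_{\{\sigma_r>0\}}\bigr].
\]
\end{proposition}

\begin{proof}
Place a uniformly chosen player $r$ first, followed by the others in order of arrival. This is a uniformly random order. The games $v^H$ and $v^{H'}$ agree on $X_t\cup r$ for all $t\ge\sigma_r$. If $\sigma_r=0$, all marginal contributions coincide. Otherwise they can differ only for members of $X_{\sigma_r}\cup r$. In either game, the contributions of these players are non-negative and add up to at most $v(X_{\sigma_r}\cup r)$.
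\end{proof}

\begin{proposition}\label{prop:upper}
If $q$ is a connection scale for $\G$, then $\rho(\G)\le Cq$ and $D_1(\G)\le Cq$. Moreover,
\begin{equation}\label{eq:tail}
\Pp(X_t\cup R\text{ is disconnected})\le C(|R|+1)\,e^{-ct/q},\quad\forall\,R\subseteq N,\ t\ge0 .
\end{equation}
\end{proposition}

\begin{proof}
Let $\gamma=127/128$. We first show that, for all players $a\ne r$ and integers $m\ge0$,
\begin{equation}\label{eq:pair}
\Pp\bigl(a\in U_r(X_{3mq})\bigr)\le\gamma^m,\qquad \Pp\bigl(q|U_r(X_{mq})|>L\bigr)\le\gamma^m .
\end{equation}
Take independent copies $Y_1,Y_2,Y_3$ of $X_q$. With probability at least $1/64$, both $U_r(Y_1)$ and $U_a(Y_2)$ have at most $L/q\le n/4$ members. In that case at least $n/2$ players belong to neither set, and $Y_3$ contains one of them with probability at least $1-e^{-qn/2}\ge1/2$. Such a player joins $K_r(Y_1)$ to $K_a(Y_2)$. This gives the first inequality for $m=1$, and the second holds for $m=1$ by definition. The general case follows from (U1) by taking $m$ independent rounds.

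Now let $\sigma_r$ be the supremum of the times at which $X_t\cup r$ is disconnected, or $0$ if there are none, and let $F_m$ be the event $4mq<\sigma_r\le4(m+1)q$. We claim that every non-decreasing $g:2^N\to[0,\infty)$ satisfies
\begin{equation}\label{eq:claim}
\E\bigl[g(X_{\sigma_r})\one_{F_m}\bigr]\le C(m+1)\gamma^m\,\E\,g(X_{(4m+5)q}).
\end{equation}
On $F_m$, the set $X_{4(m+1)q}$ contains $X_{\sigma_r}$ and, by (U1) and (U2), meets $U_r(X_{4mq})$. Represent $X_{4mq}$ as $Y\cup Y'$ and $X_{4(m+1)q}$ as $Z=Y\cup Y'\cup Y''$, where $Y,Y',Y''$ are independent copies of $X_{mq},X_{3mq},X_{4q}$. With $W=U_r(Y)$, the left-hand side of \eqref{eq:claim} is at most
\[
\E\bigl[g(Z)\one_{\{q|W|>L\}}\bigr]+\sum_{a\ne r}\E\bigl[g(Z)\,\one_{\{a\in Z\}}\,\one_{\{a\in W,\ q|W|\le L\}}\,\one_{\{a\in U_r(Y')\}}\bigr].
\]
By Harris's inequality and \eqref{eq:pair}, the first term is at most $\gamma^m\E g(Z)$. In each summand, Harris's inequality applied to $Y'$, with $Y$ and $Y''$ fixed, replaces the last indicator by $\gamma^m$. By (U1) and (U3), the middle indicator does not depend on whether $a$ belongs to $Y$, $Y'$ or $Y''$. Since $\Pp(a\in Z)\le4(m+1)q$, the sum is at most
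\begin{equation}\label{eq:sum}
4(m+1)\gamma^m\;\E\Bigl[\one_{\{q|W|\le L\}}\;q\sum_{a\in W}g(Z\cup a)\Bigr].
\end{equation}
Let $X'$ be an independent arrival process. If $W\ne\emptyset$, the first member of $W$ to arrive in $X'$ is uniformly distributed and independent of its arrival time. Using $1-e^{-x}\ge x/(1+x)$, we obtain
\[
\E\bigl[g(Z\cup X'_q)\mid Z,W\bigr]\ge\frac{1-e^{-q|W|}}{|W|}\sum_{a\in W}g(Z\cup a)\ge\frac{q}{1+q|W|}\sum_{a\in W}g(Z\cup a).
\]
Hence the expectation in \eqref{eq:sum} is at most $(1+L)\,\E g(X_{(4m+5)q})$, and \eqref{eq:claim} holds.

Apply \eqref{eq:claim} to $g(X)=v(X\cup r)$, with $v\in\cV$. By Proposition~\ref{prop:compare}, with $H=\G$ and $H'$ complete, and by \eqref{eq:avg},
\[
D_1(\G)\le C\sum_{m\ge0}(m+1)\gamma^m\Bigl(\frac1n+(4m+5)q\Bigr)\le Cq .
\]
Taking $g=1$ instead gives $\Pp(\sigma_r>t)\le Ce^{-ct/q}$, and then $\rho(\G)\le Cq$ by \eqref{eq:rho}.

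Finally, if $r\in R$ and $X_t\cup R$ is disconnected, then $\sigma_r>t$ or $R$ meets $U_r(X_t)$. So \eqref{eq:tail} follows from \eqref{eq:pair} when $R\ne\emptyset$. For $R=\emptyset$, the first arrival occurs after time $t/2$ with probability $e^{-nt/2}\le e^{-t/q}$. Given that it is player $r$ at time $u\le t/2$, the set $X_t$ has the unconditional law of $X_{t-u}\cup r$, which is disconnected with probability at most $Ce^{-ct/(2q)}$.
\end{proof}

For the lower bound, it is not enough that the network delays the moment at which a coalition wins, because the distribution of the pivot may stay the same. The following construction converts a delay into a transfer. It uses two games that favour opposite groups and have the same restriction.

\begin{proposition}\label{prop:two}
Let $N$ be the disjoint union of $\{r\}$, $A$ and $B$. Let $g_A,g_B:2^N\to\{0,1\}$ be non-decreasing, with $g_A(S)$ depending only on $S\cap A$ and $g_B(S)$ only on $S\cap B$. For $t>0$, let $F$ be the event
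\[
g_A(X_t)=g_B(X_t)=1\quad\text{and}\quad g_A(K_r(X_t))=g_B(K_r(X_t))=0 .
\]
Then $D_1(\G)\ge(1-e^{-t})\,\Pp(F)$.
\end{proposition}

\begin{proof}
We may assume $\Pp(F)>0$, so that $g_A(N)=g_B(N)=1$. Define three games that vanish when $r\notin S$ and, when $r\in S$, are given by
\begin{align*}
v_A(S)&=\max\{g_A(S),\,g_B(K_r(S))\},\\
v_B(S)&=\max\{g_A(K_r(S)),\,g_B(S)\},\\
v_*(S)&=\max\{g_A(K_r(S)),\,g_B(K_r(S))\}.
\end{align*}
They are monotone and $r$ has a veto, so they belong to $\cV$. Moreover, $v_A^\G=v_B^\G=v_*$. Let $\pi_A,\pi_B,\pi_*$ be their pivots in the order of arrival.

Suppose that $\pi_A=b\in B$, and let $S$ be the set of predecessors of $b$. Then $r\in S$ and $g_A(S\cup b)=g_A(S)=0$, so $g_B(K_r(S\cup b))=1$. Thus $v_*(S\cup b)=1$, while $v_*(S)\le v_A(S)=0$, and hence $\pi_*=b$. This argument and the symmetric one give
\[
\sum_{b\in B}NI^{v_A,\G}(b)=\Pp(\pi_*\in B,\ \pi_*\ne\pi_A),\qquad
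\sum_{a\in A}NI^{v_B,\G}(a)=\Pp(\pi_*\in A,\ \pi_*\ne\pi_B).
\]
Each left-hand side is at most $D_1(\G)/2$. If $F$ occurs and $r\in X_t$, then $r$, $\pi_A$ and $\pi_B$ have arrived by time $t$ and $\pi_*$ has not, so one of the two events on the right occurs. Since $F$ is independent of the arrival time of $r$, the result follows.
\end{proof}

The next proposition is the central step. It shows that either two independent random coalitions together leave few players out of reach, or suitable weighted voting rules can be used in Proposition~\ref{prop:two}.

\begin{proposition}\label{prop:scale}
Every $q$ with $4L\bigl(\min\{\rho(\G),D_1(\G)\}+\frac1n\bigr)\le q\le\frac12$ is a connection scale for $\G$.
\end{proposition}

\begin{proof}
Clearly $q\ge4L/n$. Fix $r\in N$, and suppose first that $q\ge4L\rho(\G)$. As $e^{-t}\ge1/2$ on $[q/2,q]$, by \eqref{eq:rho} there is a $t$ in this interval at which $X_t\cup r$ is disconnected with probability at most $4\rho(\G)/q\le1/4$. By \eqref{eq:disc}, $\Pp(t|U_r(X_t)|>1)<1/2$. Hence $q|U_r(X_q)|\le2$ with probability at least $1/2$, as required.

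Suppose now that $q\ge4LD_1(\G)$. Put $t=q/2$, so that $t>8D_1(\G)$, and write
\[
p=1-e^{-t}\ge t/2,\qquad X=X_t,\qquad K=K_r(X),\qquad U=U_r(X).
\]
Let $\cH$ be the compact convex set of functions $h:2^N\to[0,1]$ with $\E h(U)=1/2$. For $h\in\cH$, define weights
\[
w^h_a=\E\bigl[h(U)\one_{\{a\in U\}}\bigr],\quad a\in N .
\]
As with equilibrium measures in potential theory, choose $h$ to minimise the Euclidean norm of $w^h$. Write $w=w^h$, $w(S)=\sum_{a\in S}w_a$ and $\eta=p\|w\|^2$. Note that $w\ge0$ and $w_r=0$.

\medskip\noindent\textbf{Case 1.} If $\eta\le72$, let $U'$ be an independent copy of $U$. Then
\[
\E[h(U)h(U')]=\tfrac14,\qquad \E\bigl[h(U)h(U')\,q|U\cap U'|\bigr]=q\|w\|^2\le4\eta\le L/8 .
\]
By Markov's inequality, the event $q|U\cap U'|>L$ contributes at most $1/8$ to the first expectation. Since $h\le1$, its complement has probability at least $1/8$. Now $X_q$ is distributed as the union of two independent copies of $X$, so (U1) yields $\Pp(q|U_r(X_q)|\le L)\ge1/8$, as required.

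\medskip\noindent\textbf{Case 2.} If $\eta>72$, we derive a contradiction. By minimality and convexity,
\[
\E[h'(U)\,w(U)]=\langle w^{h'},w\rangle\ge\|w\|^2,\quad\forall\,h'\in\cH .
\]
If the event $w(U)<2\|w\|^2$ had probability at least $1/2$, a multiple of its indicator would belong to $\cH$ and violate this inequality. Therefore
\begin{equation}\label{eq:heavy}
\Pp\bigl(w(U)\ge2\|w\|^2\bigr)>\tfrac12 .
\end{equation}
Assign each player other than $r$ to $A$ or $B$ by an independent fair coin. The variable $w(X\cap A)$ has mean $M=p\,w(N)/2$ and variance at most $\eta/2$. By (U3), given $K$, the variable $w(X\cap U\cap A)$ has variance at most $\eta/2$ and mean $p\,w(U)/2$, which is at least $\eta$ on the event in \eqref{eq:heavy}. The same holds for $B$. By Chebyshev's inequality, each of these four variables deviates from the stated mean by $\eta/3$ or more with probability at most $9/(2\eta)<1/16$. Thus, with probability at least $1/4$,
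\[
|w(X\cap J)-M|<\eta/3\quad\text{and}\quad w(X\cap U\cap J)>2\eta/3,\quad\text{for } J=A,B .
\]
Fix a partition for which this event has probability at least $1/4$, and let $\theta=M-\eta/3$. By (U2), on this event
\[
w(K\cap J)=w(X\cap J)-w(X\cap U\cap J)<\theta<w(X\cap J),\quad\text{for } J=A,B .
\]
Proposition~\ref{prop:two}, with $g_J(S)=\one_{\{w(S\cap J)\ge\theta\}}$, gives $D_1(\G)\ge p/4\ge t/8$, contrary to $t>8D_1(\G)$.
\end{proof}

The term $1/n$ above matters only for almost complete graphs, which can be treated by counting.

\begin{proposition}\label{prop:dense}
Let $d=d(\G)$. Each of $\rho(\G)$, $D_1(\G)$ and $D_2(\G)/n$ is at least $d/n^2$. If $d\le n/8$, each of them is at most $56\,d/n^2$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{th:main}
There are universal constants $c,C>0$ such that every connected graph $\G$ satisfies
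\[
c\,\rho(\G)\le\max_{v\in\cV}\|\mu^v(\G)-\phi(v)\|_1\le C\,\rho(\G).
\]
\end{theorem}

\begin{proof}
The middle term is $D_1(\G)$. If $d(\G)\le n/8$, the result follows from Proposition~\ref{prop:dense}. Otherwise, the same proposition shows that $x=\min\{\rho(\G),D_1(\G)\}\ge1/(8n)$, so $q=4L(x+1/n)\le36Lx$. If $q\le1/2$, Propositions~\ref{prop:scale} and~\ref{prop:upper} give $\max\{\rho(\G),D_1(\G)\}\le Cq$. If $q>1/2$, this maximum is at most $2\le4q$. In both cases it is at most $Cx$.
\end{proof}

Since $\rho(\G)\ge1/n^2$ unless $\G$ is complete, sampling polynomially many random orders estimates $\rho(\G)$, and hence $D_1(\G)$, within a constant factor with high probability. The theorem also shows that the distortion is not peculiar to Myerson's rule.

\begin{corollary}
If $\Psi:\cV\to\mathbb{R}^N$ depends only on the worths of the coalitions that are connected in $\G$, then
\[
\sup_{v\in\cV}\|\Psi(v)-\phi(v)\|_1\ge D_1(\G)/2\ge c\,\rho(\G).
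\]
\end{corollary}

\begin{proof}
Both $v$ and $v^\G$ belong to $\cV$, and $\Psi(v)=\Psi(v^\G)$. This vector is at distance at least $\|\phi(v)-\phi(v^\G)\|_1/2$ from $\phi(v)$ or from $\phi(v^\G)$.
\end{proof}

\subsection{Higher-order distortion}

We first record how a tail bound such as \eqref{eq:tail} controls an interaction.

\begin{proposition}\label{prop:int}
Let $z$ be a game with values in $[0,1]$, and let $S\ne\emptyset$, $\alpha\ge1$ and $\lambda>0$. If $\E z(X_t\cup R)\le\alpha e^{-t/\lambda}$ for all $R\subseteq S$ and $t\ge0$, then $|SI^z(S)|\le s2^s\alpha\lambda$.
\end{proposition}

\begin{proof}
Expression \eqref{eq:int} has $2^{s-1}$ terms of each sign, and each integral lies in $[0,1]$. This settles the case $\lambda>1/(2s)$. Otherwise, note that $X_t\setminus S$ has the law of $X_t$ conditioned on the event $X_t\cap S=\emptyset$, whose probability is $e^{-st}$. So each integral is at most $\int_0^\infty\alpha e^{st-t/\lambda}dt\le2\alpha\lambda$.
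\end{proof}

\begin{theorem}\label{th:higher}
For every connected graph $\G$ on $n$ players:
\begin{enumerate}[label=(\roman*)]
\item $|NI^{v,\G}(S)|\le C_s\,(\rho(\G)+1/n)$ for all $v\in\cV$ and $S\ne\emptyset$;
\item $d(\G)/n\le\min\{1,D_2(\G)\}\le56\,d(\G)/n$;
\item if $\G$ is not complete, then $D_k(\G)\ge1$ for all $3\le k\le n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $z=v-v^\G$, so that $NI^{v,\G}=-SI^z$. This game takes values in $[0,1]$ and vanishes on connected coalitions.

(i) Let $q=4L(\rho(\G)+1/n)$. If $q>1/2$, use $|SI^z(S)|\le2^{s-1}$. Otherwise $q$ is a connection scale by Proposition~\ref{prop:scale}, and by \eqref{eq:tail} we may apply Proposition~\ref{prop:int} with $\alpha=C(s+1)$ and $\lambda=Cq$.

(ii) This follows from Proposition~\ref{prop:dense}, the upper bound being trivial when $d(\G)>n/8$.

(iii) Let $T$ be a largest disconnected coalition among those with at most $k-1$ members, and take $v=u_T$. Then $z$ vanishes unless its argument contains $T$, and $z(T)=1$, $z(N)=0$.

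If $|T|=k-1$, then \eqref{eq:SI} shows that $SI^z(T\cup a)$ is the Shapley value of $a$ in the game $Y\mapsto z(Y\cup T)-1$ on $N\setminus T$. These values add up to $-1$, so $D_k(\G)\ge1$.

If $|T|\le k-2$, no coalition of size $|T|+1$ is disconnected. Neither is any larger one, since a disconnected coalition with at least three members remains disconnected after a suitable member is removed. Hence $z$ is non-zero only at $T$, and $|SI^z(S)|=1/(n-k+1)$ for each $S\supseteq T$ of size $k$. There are $\binom{n-|T|}{k-|T|}\ge n-k+1$ such coalitions.
\end{proof}

The term $1/n$ in (i) cannot be omitted. If $n\ge3$ and $\{a,b\}$ is the only missing link, then $\rho(\G)=1/(n(n-1))$, while $NI^{u_{\{a,b\}},\G}(\{a,b\})=-1/(n-1)$.

We may now express these bounds through a classical parameter. A graph with more than $\kappa$ nodes is \emph{$\kappa$-connected} if it stays connected whenever fewer than $\kappa$ nodes are removed. By the sampling theorem of \citet{CH17}, see also \citet{CHS26}, there is a universal $\beta$ such that keeping each node of such a graph independently with probability $p\ge\beta\sqrt{(\log n)/\kappa}$ leaves a connected subgraph with probability at least $3/4$.

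\begin{corollary}\label{cor:kappa}
If $\G$ is $\kappa$-connected, then $D_1(\G)\le C\sqrt{(\log n)/\kappa}$ and $|NI^{v,\G}(S)|\le C_s\sqrt{(\log n)/\kappa}$ for all $v\in\cV$ and $S\ne\emptyset$.
\end{corollary}

\begin{proof}
Let $q=\beta'\sqrt{(\log n)/\kappa}$, with $\beta'$ a large constant. We may assume $q\le1/2$, so $qn\ge q\kappa\ge2\beta'^2\log n$. Some player has no neighbour in $X_q$ with probability at most $ne^{-q\kappa}\le1/4$, and $X_q$ is disconnected with probability at most $1/4$. Outside these events, $U_r(X_q)=\emptyset$ for all $r$. Thus $q$ is a connection scale, and Proposition~\ref{prop:upper} and Theorem~\ref{th:higher}(i) apply.
\end{proof}

This rate cannot be improved in general, at any order. As in \citet{CGK14}, the obstruction comes from cliques joined by matchings.

\begin{example}
Arrange $\ell\ge\max\{6,\kappa\}$ cliques of size $\kappa$ in a row, and join consecutive cliques by perfect matchings. The graph is $\kappa$-connected and $n=\ell\kappa$. Let $S$ be a non-empty subset of the first clique. Let $v(T)=1$ if $T$ contains $S$ and meets the last clique, and $v(T)=0$ otherwise.

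Choose $m=\lfloor\ell/2\rfloor-1$ disjoint pairs of consecutive interior cliques, and put $p_0=\min\{1/2,\sqrt{(\log m)/(2\kappa)}\}$. Let $p=1-e^{-t}\in[p_0/2,p_0]$. Independently for each pair, $X_t$ contains no link of its matching with probability $(1-p^2)^\kappa\ge1/m$, so this happens for some pair with probability at least $1/2$. Independently again, $X_t$ meets the last clique with probability at least $1-e^{-1/4}\ge1/5$. Only the term $R=S$ contributes to \eqref{eq:int}, and therefore
\[
|NI^{v,\G}(S)|\ge p_0/20\ge c\min\bigl\{1,\sqrt{(\log n)/\kappa}\bigr\}.
\]
\end{example}

\section{Removal of links}\label{sec:links}

So far, a network has been compared with unrestricted communication. We now compare it with its own subgraphs, and ask how many links must be kept so that payoffs barely change. The subgraph has to be chosen without knowing the game.

\begin{definition}[$\varepsilon$-backbone]
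A spanning subgraph $H$ of $\G$ is an \emph{$\varepsilon$-backbone} of $\G$ if $\|\mu^v(\G)-\mu^v(H)\|_1\le\varepsilon$ for every $v\in\cV$.
\end{definition}

\begin{theorem}\label{th:sparse}
There are universal constants $\varepsilon_0,C_0,c,C>0$ such that the following holds whenever $C_0/n\le\varepsilon\le\varepsilon_0$.
\begin{enumerate}[label=(\roman*)]
\item Every connected graph $\G$ on $n$ players has an $\varepsilon$-backbone $H$ with at most $Cn\log(\varepsilon n)/\varepsilon$ links, which also satisfies
\[
|MI^{v,\G}(S)-MI^{v,H}(S)|\le C_s\,\varepsilon,\quad\forall\,v\in\cV,\ S\ne\emptyset .
\]
\item There is a connected graph on $n$ players all of whose $\varepsilon$-backbones have at least $cn\log(\varepsilon n)/\varepsilon$ links.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\varepsilon_0=1/(24L)$. The constant $C_0$ is chosen last, and sufficiently large.

\medskip\noindent(i) Let $q=c_1\varepsilon/\log(\varepsilon n)$, with $c_1\le1$ a small constant, and let $y=qn$. Then $3\le y\le\varepsilon n$. The construction and the count of links follow \citet{BDR21}. Examine the links of $\G$ one at a time. Keep $\{a,b\}$ if, with probability greater than $1/2$, the links kept so far do not join $a$ to $b$ within $X_q\cup\{a,b\}$. The resulting graph $H$ is connected.

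Consider the kept links whose ends lie in $X_q$ and are not joined within $X_q$ by earlier kept links. They form a forest on $X_q$. With $p=1-e^{-q}$, each kept link belongs to this forest with probability at least $p^2/2$, while $\E|X_q|=pn$. Hence $H$ has at most $2n/p\le4n/q$ links, as required.

For a link $\{a,b\}$ of $\G$, let $F_{ab}(t)$ be the event that $H$ does not join $a$ to $b$ within $X_t\cup\{a,b\}$. Its indicator is non-increasing in $X_t$ and does not depend on the arrival times of $a$ and $b$. Taking independent rounds gives $\Pp(F_{ab}(t))\le2^{-\lfloor t/q\rfloor}$. If a coalition containing $X_t$ has different components in $H$ and $\G$, then it contains both ends of a link for which $F_{ab}(t)$ occurs.

Let $v\in\cV$, $z=v^\G-v^H$ and $R\subseteq S$. Summing over links,
\[
\E z(X_t\cup R)\le\min\bigl\{1,(s+tn)^2\,2^{-t/q}\bigr\}\le\min\bigl\{1,C_s\,y^2e^{-t/(2q)}\bigr\}\le C_s\,e^{-t/(2q\log y)},
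\]
where the last step uses $\min\{1,x\}\le x^{1/\log y}$. Since $q\log y\le c_1\varepsilon$, Proposition~\ref{prop:int} gives the bound on interactions.

For the Myerson value, apply Proposition~\ref{prop:compare} with $H'=\G$, and regard $r$ as uniformly random. Let $m_0=\lceil4\log y\rceil$. By \eqref{eq:avg}, the event $\sigma_r\le m_0q$ contributes at most $2(1/n+m_0q)$ to $\E v(X_{\sigma_r}\cup r)$. For $m\ge m_0$, let $Z=X_{(m+1)q}\cup r$. By Harris's inequality, applied for each $r$, and by \eqref{eq:avg}, the event $mq<\sigma_r\le(m+1)q$ contributes at most
\[
\sum_{\{a,b\}}\E\bigl[v(Z)\one_{\{a,b\in Z\}}\one_{F_{ab}(mq)}\bigr]\le2^{-m}\,\E\bigl[v(Z)|Z|^2\bigr]\le\frac{2^{1-m}}{n}\,\E|Z|^3 ,
\]
where the sum runs over the links of $\G$. As $|Z|$ is at most one plus a binomial variable of mean at most $(m+1)y$, the last expression is at most $C2^{-m}(m+1)^3y^2q\le Ce^{-m/2}y^2q$. Its sum over $m\ge m_0$ is at most $Cq$. Altogether, $\|\mu^v(\G)-\mu^v(H)\|_1\le Cq\log y\le Cc_1\varepsilon$, which is at most $\varepsilon$ for small $c_1$.

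\medskip\noindent(ii) Let $q_0=c_2\varepsilon$, with $c_2\le1/2$ a small constant, and let $b=\lceil\log(\varepsilon n)/q_0\rceil$. For large $C_0$, we have $q_0n\ge4L$ and $4b+1\le n/4$. Let $\G$ link $i$ and $j$ whenever $0<|i-j|\le2b$. Split $1,\dots,b\lfloor n/b\rfloor$ into consecutive blocks of $b$ players. If $X_{q_0}$ meets every block, then $U_r(X_{q_0})=\emptyset$ for all $r$. This fails with probability at most $(n/b)e^{-q_0b}\le c_2/\log(\varepsilon n)\le1/2$. So $q_0$ is a connection scale, and Proposition~\ref{prop:upper} gives $D_1(\G)\le\varepsilon$ for small $c_2$.

Let $H$ be an $\varepsilon$-backbone of $\G$. It is connected, since otherwise $\mu^{u_N}(H)=0$ is at distance $1$ from $\mu^{u_N}(\G)$. Also $D_1(H)\le2\varepsilon$. By Proposition~\ref{prop:scale}, $q=12L\varepsilon$ is a connection scale for $H$.

Suppose that $H$ has at most $n\log(\varepsilon n)/(16q)$ links, and fix $r\in N$. At least $n/2$ players have degree at most $\log(\varepsilon n)/(4q)$ in $H$, and at least $n/4$ of these are neither $r$ nor adjacent to $r$. Let $Q$ count the players whose closed neighbourhood in $H$ is disjoint from $X_q\cup r$. Then $Q\le|U_r(X_q)|$, with $U_r$ computed in $H$, and
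\[
\E Q\ge\frac n4\,e^{-q}(\varepsilon n)^{-1/4}\ge\frac n8\,(\varepsilon n)^{-1/4}.
\]
Adding one player to $X_q$ changes $Q$ by at most $4b+1$, so its variance is at most $qn(4b+1)^2\le Cn\log^2(\varepsilon n)/\varepsilon$. For large $C_0$ we have $q\,\E Q>2L$, and Chebyshev's inequality yields
\[
\Pp\bigl(q|U_r(X_q)|\le L\bigr)\le\Pp\bigl(Q\le\tfrac12\E Q\bigr)\le\frac{C\log^2(\varepsilon n)}{\sqrt{\varepsilon n}}<\frac18 .
\]
This contradicts the fact that $q$ is a connection scale. Hence $H$ has more than $n\log(\varepsilon n)/(192L\varepsilon)$ links.
\end{proof}

Thus, for small fixed $\varepsilon$, some networks need of the order of $n\log n$ links, whereas a linear number of reweighted links always suffices to approximate all cuts \citep{BSS12}. The logarithm disappears when hubs are available.

\begin{example}
Let $\G$ be complete, so that a connected $H$ is an $\varepsilon$-backbone exactly when $D_1(H)\le\varepsilon$. If $b$ players are linked to everyone, then $\rho(H)\le1/(b+1)$. Conversely, if $r$ has degree $\delta$, then $\rho_r(H)\ge1/(\delta+1)-1/n$, the probability that $r$ precedes all its neighbours without being first. By Theorem~\ref{th:main}, for small $\varepsilon$ and large $\varepsilon n$, the least number of links that reproduces the Shapley value within $\varepsilon$ on all of $\cV$ is of order $n/\varepsilon$.
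\end{example}

\section{Conclusions}\label{sec:concl}

For superadditive games, the largest reallocation that a connected network can produce is determined, up to universal constants, by its disconnection probability. No rule based only on the worths of connected coalitions can reduce this worst-case distance from the Shapley value by more than a factor of two.

The order of interaction matters. If the connectivity grows faster than $\log n$, the total effect on payoffs vanishes, and so does the effect on each coalition of fixed size. Nevertheless, the worst-case total over pairs vanishes only if the minimum degree is $(1-o(1))n$, and at higher orders one missing link suffices to make it as large as the surplus. The same methods give the worst-case number of links that must be retained to preserve Myerson values.

Several questions remain open. The constants obtained here are large, and we have not tried to optimise them. For a single coalition, Theorem~\ref{th:higher}(i) is only an upper bound: we have shown that the resulting rate is sharp over $\kappa$-connected graphs, but not for each graph. Finally, Example~\ref{ex:out} shows that smaller classes of games can have a much smaller distortion, and it would be of interest to find the parameter that replaces $\rho$ for convex games.

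\appendix

\section{Almost complete graphs}\label{app}

Here we prove Proposition~\ref{prop:dense}. If $d=0$, all three quantities vanish, so assume $d\ge1$.

\medskip\noindent\textbf{Lower bounds.} Let $r$ have $d$ non-neighbours. With probability $d/(n(n-1))$, the first player is one of them and $r$ is second. Hence $\rho(\G)\ge d/n^2$.

Let $v(S)=1$ if $r\in S$ and $|S|\ge2$, and $v(S)=0$ otherwise. Then $v^\G(S)=1$ exactly when $S$ contains $r$ and a neighbour of $r$. Thus $\phi_r(v)=1-1/n$ and $\mu^v_r(\G)=1-1/(n-d)$, which gives $D_1(\G)\ge d/n^2$. For each non-neighbour $j$ of $r$, expression \eqref{eq:SI} gives $SI^v(\{r,j\})=1/(n-1)$, whereas $MI^{v,\G}(\{r,j\})=0$ because $j$ is a null player of $v^\G$. So $D_2(\G)\ge d/n$.

\medskip\noindent\textbf{Upper bounds.} Let $d\le n/8$ and $x=8d/(3n)\le1/3$. A disconnected coalition of size $k$ containing a given player $r$ splits into non-empty parts $P\ni r$ and $Q$ with no link between them. Both have at most $d$ members, so $k\le n/4$.

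Count the ordered lists of the $k-1$ members other than $r$. There are at most $2^{k-1}$ ways to assign the positions to $P$ and $Q$. Each entry in $Q$ is a non-neighbour of $r$, and each entry in $P$ is a non-neighbour of the first entry in $Q$. This gives at most $(2d)^{k-1}$ lists, out of at least $(3n/4)^{k-1}$ in total. Therefore each player belongs to at most
\[
\Lambda_k=x^{k-1}\binom{n-1}{k-1}
\]
disconnected coalitions of size $k$, and $\rho(\G)\le\frac1n\sum_{k\ge2}x^{k-1}\le4d/n^2$.

Each disconnected coalition of size $k$ meets at most $k(\Lambda_k-1)$ others. By greedy colouring, these coalitions can be divided into at most $k\Lambda_k$ classes of pairwise disjoint sets. For $v\in\cV$, the total worth of each class is at most $1$. Hence the average $\bar z_k$ of $z=v-v^\G$ over all coalitions of size $k$ satisfies
\[
\bar z_k\le\frac{k\Lambda_k}{\binom nk}=\frac{k^2x^{k-1}}{n},\qquad\text{so}\qquad\sum_{k\ge2}\bar z_k\le\frac{21}{2}\cdot\frac xn=\frac{28\,d}{n^2}.
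\]
Finally, fix $T$ with $2\le|T|=k\le n/4$. In \eqref{eq:SI}, the absolute values of the coefficients of $z(T)$ add up to $2/\binom nk$ over all singletons $S$. Over the pairs $S$ with two, one and no members in $T$, they add up to $n/\binom nk$ multiplied by $\frac12$, $1$ and $\frac12$, respectively. Consequently,
\[
\sum_{i\in N}|NI^{v,\G}(i)|\le2\sum_{k}\bar z_k\le\frac{56\,d}{n^2},\qquad
\sum_{|S|=2}|NI^{v,\G}(S)|\le2n\sum_{k}\bar z_k\le\frac{56\,d}{n},
\]
which completes the proof. \qed

\end{document}
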